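# ORIENTATIONS FROM COMMON LINES WHEN THE CORRECT LINE IS MERELY THE MOST LIKELY ONE: A SHARP THRESHOLD BY SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orientations of $N$ cryo-electron microscopy (EM) images can be estimated from common lines at detection rates of order $1/\sqrt N$, provided that the false detections are uniformly distributed. Actual false detections are structured, and structured errors can mislead the eigenvector method even at constant detection rates. In this paper we allow every pair of images its own unknown error distribution. We assume that the images are independent, that their viewing directions have densities, and that the detections are conditionally independent, each depending only on its two images. We also assume that the exact common line is more likely than any other single answer by a margin $p$. We give an algorithm, based on semidefinite programming, that orients exactly all but an expected fraction $e^{-(1-\varepsilon)Np^2/2}+N^{-3}$ of the images, once $Np^2$ exceeds a constant depending on $\varepsilon$. It runs in polynomial time in exact real arithmetic, with a large exponent. As $p\to0$, no estimator has a better error exponent over this class of models, and the minimax threshold for orienting all images is $p=\sqrt{2\log N/N}$. For inexact lines, uniformly distributed orientations and band-limited scores whose means peak near the true line, we prove a stable version with a logarithmic loss.

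**Key words.** Cryo-electron microscopy, common lines, structured outliers, semidefinite programming, random matrices, minimax rate, pseudo-symmetry.

## 1. Introduction.

In single-particle cryo-EM, a three-dimensional density must be computed from very noisy projection images whose orientations are unknown [1]. The Fourier transforms of any two projections agree along a central line, and these common lines determine the orientations up to one rotation or reflection. This observation underlies the angular reconstitution method of Van Heel [2] and of Vainshtein and Goncharov [3]. The difficulty is that at realistic noise levels most of the detected lines are wrong.

Voting [4] removes some of the false lines. Singer and Shkolnisky [5] used all lines simultaneously, through an eigenvector computation or a semidefinite program (SDP). They analyzed a model in which each line is correct with probability $p$ and is otherwise uniformly distributed. Using the spectrum computed by Hadani and Singer [6], they obtained a threshold of order $1/\sqrt N$. Later work introduced unsquared deviations [7], reliability weights [8], algebraic constraints [9], relaxations for general pairwise scores [10], and approximation ratios for a shifted objective [11].

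The analysis in [5] depends on the false lines averaging to zero. Its authors point out in their Section 5.2 that this is not what happens. Some pairs are easier than others, and the correct line tends to be confused with particular lines that resemble it. Such errors can be consistent with one another, and when $p$ is small their total bias can be far larger than the signal. It is therefore natural to ask whether the $1/\sqrt N$ law belongs to the common-lines problem or only to the uniform model.

In this paper we show that the law survives under a much weaker hypothesis. We only require that, for each pair, the correct line be the most likely answer by a margin $p$. This is the analogue of the margin condition of Massart and Nédélec [12] in classification. The model and the two main theorems are stated in Section 2.

In Section 3 we construct for each image a finite list that contains its orientation. In Section 4 we show that, although a common line leaves a dihedral angle undetermined, it acts on these lists as a partial matching. This gives a noise bound that does not grow with the length of the lists. In Section 5 a first SDP corrects most of the common lines, and in Section 6 a second SDP attains the optimal error exponent. In Section 7 we prove the matching lower bound, using a model of a molecule with an approximate two-fold symmetry. Section 8 treats lines that are only approximately correct.

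The closest results known to us concern synchronization, where relative group elements are measured directly. For two labels, exact recovery was studied in [13]. Fei and Chen [14] proved that an SDP attains the optimal error exponent in that case, also under heterogeneous noise. Section 6 borrows their idea of splitting the noise into a first-order term and a spectrally bounded remainder. Chen and Candès [15] treat cyclic groups with a common noise law, and Lerman and Shi [16] allow adversarial errors when most cycles through each edge are uncorrupted. Our SDP is the standard relaxation for labeling problems, whose continuous form was proposed for cryo-EM in [10]. The estimate (5.1) follows the method of Guédon and Vershynin [17], and the moment comparison in Lemma 4.2 is in the spirit of [18].

## 2. The detection model.

We describe an orientation by a *frame*, that is, a $3\times2$ matrix $F$ with orthonormal columns. The cross product of its columns is the viewing direction. Two frames with nonparallel viewing directions have a common line
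$$\ell(F,F')=\pm(c,c')\in\mathcal T=(S^1\times S^1)/\pm,\qquad Fc=F'c'.$$
We say that two frames *fit* $\pm(c,c')$ whenever $Fc=F'c'$. Since $\ell(OF,OF')=\ell(F,F')$ for $O\in O(3)$, we measure the error of an estimate by
$$\operatorname{err}(\hat F)=\min_{O\in O(3)}\frac1N\,\#\{i:\hat F_i\ne OF_i\}.$$

Write $\ell_{ij}=\ell(F_i,F_j)=\pm(c^*_{ij},c^*_{ji})$ for the true lines and $z_{ij}=\pm(c_{ij},c_{ji})$ for the detected ones. Only the $z_{ij}$ are observed. We make three assumptions.

**(A1)** The images have independent hidden states $\xi_1,\dots,\xi_N$. The state $\xi_i$ determines $F_i$ and may include other variables, such as image quality. Each viewing direction $v_i$ has a density on $S^2$.

**(A2)** Given all the states, the $z_{ij}$, $i<j$, are independent, and the law $\nu_{ij}$ of $z_{ij}$ depends only on $i,j,\xi_i,\xi_j$.

**(A3)** For some $p\in(0,1]$, almost surely,
$$q_{ij}:=\nu_{ij}(\{\ell_{ij}\})\ \ge\ \nu_{ij}(\{z\})+p\qquad\text{for all }z\ne\ell_{ij}.\tag{2.1}$$

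All these distributions are unknown and may change with $N$. The model of [5] is a special case.

To see how much more is allowed, let the $F_i$ be uniform and give each image an independent uniform decoy frame $F_i'$. Report $\ell_{ij}$ with probability $p$, and otherwise report $\ell(F_i',F_j')$ with a small symmetric continuous perturbation of each angle. Then (2.1) holds. The limiting operator of the eigenvector method is the orthogonal sum of two copies of the clean operator, with weights $p$ and nearly $1-p$. For any fixed $p<1/2$ and a small enough perturbation, its top three eigenfunctions describe only the decoys.

Throughout we put $\lambda=Np^2$. In measuring running time, arithmetic operations, square roots and comparisons of real numbers have unit cost.

**Theorem 2.1.** *For every $\varepsilon\in(0,1)$ there are a constant $C_\varepsilon$ and a polynomial time algorithm with the following property. Under (A1)–(A3), if $\lambda\ge C_\varepsilon$, then*
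$$\mathbb E\operatorname{err}(\hat F)\le e^{-(1-\varepsilon)\lambda/2}+N^{-3}.\tag{2.2}$$
*The algorithm uses only $\varepsilon$ and the detected lines.*

**Theorem 2.2.** *For every $N$ and $p$ there is a model satisfying (A1)–(A3), with uniformly distributed frames, in which every estimator obeys the following bounds as $N\to\infty$.*

*(a) If $\lambda$ stays bounded, then $\mathbb E\operatorname{err}$ stays bounded away from zero.*

*(b) If $\lambda\to\infty$ and $p\to0$, then $\mathbb E\operatorname{err}\ge e^{-(1+o(1))\lambda/2}$.*

*(c) If $\lambda\le(2-\delta)\log N$ for a fixed $\delta\in(0,1)$, then $\mathbb P(\operatorname{err}=0)\to0$.*

Since $\mathbb P(\operatorname{err}>0)\le N\,\mathbb E\operatorname{err}$, Theorem 2.1 with a small $\varepsilon$ orients all images with high probability when $\lambda\ge(2+\delta)\log N$. The minimax threshold for exact recovery is therefore
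$$p_c=\sqrt{\frac{2\log N}{N}},\tag{2.3}$$
with or without the requirement of polynomial time.

In Sections 3–6 we set $\eta=\varepsilon/16$ and assume that $\lambda$ is sufficiently large in terms of $\varepsilon$. As $N\ge\lambda$, this makes $N$ large as well.

## 3. Lists of candidate orientations.

We first record two facts about general position.

**Lemma 3.1.** *Almost surely, for all choices of distinct indices:*

*(a) the vectors $c^*_{ij}$ and $c^*_{ik}$ are linearly independent;*

*(b) the four matrices $c^*_{ik}(c^*_{jk})^T$, $k\in\{k_1,\dots,k_4\}$, are linearly independent.*

*Proof.* Statement (a) fails only if $v_i,v_j,v_k$ are coplanar, which has probability zero.

For (b), fix $F_i$ and $F_j$ with nonparallel viewing directions. Up to a nonzero scalar, the matrix in question is $F_i^T(v_i\times v_k)(v_j\times v_k)^TF_j$, which is a homogeneous polynomial in $v_k$. Every pair of directions $c,c'$ that avoid the common line of $F_i$ and $F_j$ is obtained by taking $v_k$ parallel to $F_ic\times F_jc'$. The corresponding matrices $cc'^T$ span $\mathbb R^{2\times2}$. The determinant of the four matrices is thus a nonzero polynomial, homogeneous in each of $v_{k_1},\dots,v_{k_4}$, and it vanishes with probability zero. ∎

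By (a), the frame of an image is determined by its true lines with two images whose frames are known. Moreover, if frames $H_i,H_j,H_k$ fit $\ell_{ik}$ and $\ell_{jk}$, then
$$(c^*_{ik})^T\,H_i^TH_j\,c^*_{jk}=c^*_{ki}\cdot c^*_{kj}.\tag{3.1}$$
By (b), four such equations determine the $2\times2$ matrix $H_i^TH_j$.

Split the images, independently of the data, into a single image $a$, three sets $T_1,T_2,T_3$ of size $m=\lfloor\eta N\rfloor$, and the remaining set $V$. The size of $V$ is $n\ge(1-4\eta)N$. Let $G_i$ be the true frames, rotated together so that $G_a$ is the standard frame $E=(e_1,e_2)$. We build the lists in two steps.

1. For $j\in T_2$ and every four images $k\in T_1$, form the equations $c_{ak}^TBc_{jk}=c_{ka}\cdot c_{kj}$. If they have a unique solution $B$, put in $\Lambda_j$ the frames whose upper $2\times2$ block is $B$. There are at most two, since $I-B^TB$ determines the last row up to sign.

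2. For $i\in T_3\cup V$, run over distinct $j,j'\in T_2$ and over $g\in\Lambda_j$, $g'\in\Lambda_{j'}$. If the equations $Hc_{ij}=gc_{ji}$ and $Hc_{ij'}=g'c_{j'i}$ have a unique solution $H$, and $H$ is a frame, put it in $\Lambda_i$. Also put $E$ in $\Lambda_i$, so that the list is not empty.

Each list has at most $N^{10}$ members.

**Lemma 3.2.** *With probability at least $1-N^{-6}$, we have $G_i\in\Lambda_i$ for all $i\in T_3\cup V$.*

*Proof.* Given the states, the pairs are detected correctly independently, each with probability at least $p$. By the Chernoff bound, $a$ has correct lines with at least $pm/2$ images of $T_1$, except with probability $e^{-pm/8}$.

Call $j\in T_2$ good if it has correct lines with four of these images. Then $G_j\in\Lambda_j$ by (3.1). The expected number of such lines is at least $p^2m/2\ge16$, so by Chebyshev's inequality $j$ is good with probability at least $1/2$. These events are conditionally independent. Hence at least $m/4$ images are good, except with probability $e^{-m/16}$.

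Finally, each $i\in T_3\cup V$ has correct lines with two good images, except with probability $e^{-pm/32}$, and in that case $G_i\in\Lambda_i$. Since $pm\ge\sqrt N$, a union bound completes the proof. ∎

## 4. A semidefinite program over the lists.

Consider a set $\mathcal E$ of pairs, and a list $\Lambda_i$ of at most $N^{21}$ frames for each image that occurs in $\mathcal E$. We require the following two properties.

**(L1)** The lists are functions of the detections outside $\mathcal E$.

**(L2)** If $\{i,j\}\in\mathcal E$, then $\Lambda_i$ is contained in a finite set that is a function of the detections not involving image $j$.

A unit vector $c$ is *ambiguous* for a list if $gc=g'c$ for two distinct members $g,g'$. Two distinct frames agree on at most one pair $\pm c$, so a list has finitely many ambiguous vectors.

For $\{i,j\}\in\mathcal E$, define a matrix $A_{ij}$ indexed by $\Lambda_i\times\Lambda_j$. If $c_{ij}$ is ambiguous for $\Lambda_i$, or $c_{ji}$ is ambiguous for $\Lambda_j$, set $A_{ij}=0$. Otherwise set $A_{ij}(g,h)=1$ when $g,h$ have nonparallel viewing directions and $\ell(g,h)=z_{ij}$, and set $A_{ij}(g,h)=0$ in all other cases.

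Each row and each column of $A_{ij}$ contains at most one $1$. Indeed, two ones in a row would give $hc_{ji}=gc_{ij}=h'c_{ji}$, making $c_{ji}$ ambiguous.

Let $A$ be the symmetric block matrix formed from the $A_{ij}$, with zero blocks outside $\mathcal E$. Let $\bar A$ be its conditional expectation given the states and the detections outside $\mathcal E$, and put $W=A-\bar A$. The next lemma shows that discarding ambiguous detections does not remove any correct line.

**Lemma 4.1.** *Almost surely, for every $\{i,j\}\in\mathcal E$, the vector $c^*_{ij}$ is not ambiguous for $\Lambda_i$. Consequently*
$$\bar A_{ij}(g,h)=q_{ij}\ \text{ if }\ \ell(g,h)=\ell_{ij},\qquad \bar A_{ij}(g,h)\le q_{ij}-p\ \text{ otherwise}.\tag{4.1}$$

*Proof.* Condition on all states other than $\xi_j$ and on all detections not involving $j$. By (A1) and (A2), $v_j$ still has a density. By (L2), the possible ambiguous vectors $c$ lie in a fixed finite set. The equality $c^*_{ij}=\pm c$ forces $v_j\perp F_ic$, which has probability zero.

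The equality in (4.1) follows. For any other pair of frames, $\bar A_{ij}(g,h)$ is either zero or the probability of a single wrong line, and (2.1) applies. ∎

**Lemma 4.2.** *There is an absolute constant $C_0\ge1$ such that $\|W\|\le C_0\sqrt N$ with conditional probability at least $1-N^{-6}$.*

*Proof.* By (L1) and (A2), the blocks are conditionally independent. Let $A'$ be a conditionally independent copy of $A$. Jensen's inequality gives $\mathbb E\operatorname{tr}W^{2k}\le\mathbb E\operatorname{tr}(A-A')^{2k}$. The blocks of $A-A'$ have norm at most $2$, and multiplying them by independent random signs does not change their joint law.

Expand the trace over closed walks on the images. For each walk, the expected product of the signs is $0$ or $1$, and the trace of the product of the blocks is at most $N^{21}2^{2k}$ in absolute value. Hence
$$\mathbb E\operatorname{tr}W^{2k}\le N^{21}\,2^{2k}\,\mathbb E\operatorname{tr}\Sigma^{2k},$$
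where $\Sigma$ is a symmetric $N\times N$ matrix of independent signs with zero diagonal.

The standard bound $\mathbb P(\|\Sigma\|>C(\sqrt N+t))\le4e^{-t^2}$ [19, Section 4.4] implies $\mathbb E\|\Sigma\|^{2k}\le(C'\sqrt N)^{2k}$ for $k\le N$. Take $k=\lceil14\log N\rceil$ and $C_0=2eC'$. Markov's inequality bounds the probability of failure by $N^{22}e^{-2k}\le N^{-6}$. ∎

We now relax the problem of choosing one frame from each list. The unknowns are a unit vector $u_0$ and vectors $u_{ig}$, $g\in\Lambda_i$, subject to
$$\sum_gu_{ig}=u_0,\qquad u_{ig}\cdot u_{ig'}=0\ \ (g\ne g'),\qquad u_{ig}\cdot u_{jh}\ge0.\tag{4.2}$$
The numbers $X_{ij}(g,h)=u_{ig}\cdot u_{jh}$ then form a probability distribution on $\Lambda_i\times\Lambda_j$. Its first marginal is $x_i(g)=\|u_{ig}\|^2=u_{ig}\cdot u_0$. The objective is
$$\Phi(u)=\sum_{\{i,j\}\in\mathcal E}\langle A_{ij},X_{ij}\rangle.\tag{4.3}$$
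An actual choice of frames gives a feasible point, by assigning $u_0$ to the chosen frames and $0$ to the others.

This is an SDP in the Gram matrix of the vectors. The Gram matrix of independent uniform choices is a relative interior point, at inverse polynomial distance from the boundary. The ellipsoid method [20] therefore finds, in polynomial time, a feasible point whose value is within $1$ of the maximum. This is what we mean by solving the program.

## 5. Correcting the common lines.

We first solve (4.2)–(4.3) with the lists of Section 3 and $\mathcal E=T_3\times V$. Properties (L1) and (L2) hold because $\Lambda_i$ uses only detections within $\{a,i\}\cup T_1\cup T_2$. Assume that the conclusions of Lemmas 3.2 and 4.2 hold.

Let $\mu_{ij}(z)$ be the $X_{ij}$-probability that $\ell(g,h)=z$. The Gram matrix of the $u_{ig}$ has trace at most $N$, so every feasible point satisfies
$$\Big|\sum_{\mathcal E}\langle W_{ij},X_{ij}\rangle\Big|\le \tfrac12N\|W\|.$$
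Comparing the solution with the feasible point given by the $G_i$, and using (4.1), we obtain
$$p\sum_{\mathcal E}\big(1-\mu_{ij}(\ell_{ij})\big)\le C_0N^{3/2}+1.\tag{5.1}$$

Define the *corrected line* of a pair to be a maximizer of $\mu_{ij}$. It equals $\ell_{ij}$ whenever $\mu_{ij}(\ell_{ij})>1/2$. Since $mn\ge\eta N^2/4$, the fraction of corrected lines that are wrong is at most
$$\gamma=\frac{16C_0}{\eta\sqrt\lambda}.$$

We turn these lines into frames as follows. Choose pivots $k\in T_3$ and $i\in V$, and frames $g\in\Lambda_k$ and $h\in\Lambda_i$. To each $j\in V$ assign a member of $\Lambda_j$ which, together with $g$, fits the corrected line of $\{k,j\}$. Assign frames to the images of $T_3$ in the same way, using $i$ and $h$. When no member fits, use $E$. Among these polynomially many assignments, let $(\tilde F_j)$ be one that fits the largest number of corrected lines.

**Lemma 5.1.** *On the events above, there is $O\in O(3)$ such that $\tilde F_j=OF_j$ for at least $3m/4$ images of $T_3$ and for all but at most $8\gamma n$ images of $V$.*

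*Proof.* There are pivots $k$ and $i$ each of which has at most a fraction $\gamma$ of wrong corrected lines. Take $g=G_k$ and $h=G_i$. By Lemma 4.1, the resulting assignment equals $G_j$ whenever the corrected line between $j$ and its pivot is right. It therefore fits at least a fraction $1-3\gamma$ of the corrected lines. The same is true of $\tilde F$, which consequently fits all but a fraction $4\gamma$ of the true lines in $\mathcal E$. Call the remaining pairs bad.

By Markov's inequality there are two images $j,j'\in V$, each in at most $12\gamma m$ bad pairs. Let $T$ consist of the images of $T_3$ that form a bad pair with neither of them. Then $|T|\ge(1-24\gamma)m\ge3m/4$.

Applying (3.1) to four members of $T$ gives $\tilde F_j^T\tilde F_{j'}=F_j^TF_{j'}$. The $3\times4$ matrices $(\tilde F_j,\tilde F_{j'})$ and $(F_j,F_{j'})$ thus have the same Gram matrix, and so differ by some $O\in O(3)$. By Lemma 3.1(a), $\tilde F_l=OF_l$ for all $l\in T$.

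An image of $V$ that lies in at most $m/2$ bad pairs forms two pairs with $T$ that are not bad, so the same equality holds for it. At most $8\gamma n$ images of $V$ lie in more than $m/2$ bad pairs. ∎

## 6. The optimal error exponent.

The estimate $\tilde F$ cannot simply be improved by voting. The misplaced images may cast on the order of $\gamma N$ consistent false votes, whereas the correct ones guarantee a lead of only about $pN$. We instead use $\tilde F$ as a weak bias in a second SDP, where it selects one global coordinate system.

### 6.1. The second program.

For $i\in V$ let
$$\Lambda_i'=\{Qh:\ h\in\Lambda_i,\ Q\in O(3),\ Qg=\tilde F_k\text{ for some }k\in T_3,\ g\in\Lambda_k\}.$$
Each equation $Qg=\tilde F_k$ has two solutions, so $|\Lambda_i'|\le N^{21}$. The choice $Q=I$ is allowed, so $\tilde F_i\in\Lambda'_i$.

Let $\mathcal E$ now consist of all pairs within $V$. None of their detections has been used, so (L1) holds. Property (L2) follows by letting each $\tilde F_k$ range over all of $\Lambda_k$.

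Condition on the states and on the detections outside $\mathcal E$, and suppose that the conclusions of Lemmas 3.2 and 5.1 hold. Put $F_i^*=OF_i$. The orthogonal matrix that sends every $G_i$ to $F_i^*$ sends $G_k$ to $\tilde F_k$ for some $k\in T_3$. Hence $F_i^*\in\Lambda_i'$ for every $i\in V$. The set $B=\{i\in V:\tilde F_i\ne F_i^*\}$ has at most $8\gamma N\le\eta N/4$ members.

Using the lists $\Lambda'_i$, we maximize
$$\Phi(u)+\kappa\sum_{i\in V}x_i(\tilde F_i),\qquad \kappa=\lceil8C_0\sqrt N/\eta\rceil,\tag{6.1}$$
subject to (4.2). We output a maximizer $\hat F_i$ of $x_i$. Let $D$ be the number of $i\in V$ with $\hat F_i\ne F_i^*$.

To analyze $D$, define
$$w_i(g)=\sum_{j\in V\setminus\{i\}}W_{ij}(g,F_j^*),\qquad Z_i=\max_g\big(w_i(g)-w_i(F_i^*)\big)\ge0,$$
and
$$Y=\sum_{i\in V}(Z_i-t_0)_+,\qquad t_0=(1-6\eta)pN.$$

**Lemma 6.1.** *If $\|W\|\le C_0\sqrt N$, then $D\le4Y/\sqrt N$.*

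*Proof.* Let $r_i=1-x_i(F_i^*)$. We compare the solution with the feasible point given by the $F_i^*$, treating the three parts of (6.1) separately.

First consider $\bar A$. By Lemma 4.1, a pair of frames cannot have the line $\ell_{ij}$ if exactly one of them is the starred frame. Such pairs have $X_{ij}$-probability at least $|r_i-r_j|$. By (4.1), the solution loses at least $p\sum_{i<j}|r_i-r_j|$ in this part.

In the bias term, it loses at least $\kappa\sum_ir_i-2\kappa\sum_{i\in B}r_i$.

For the part coming from $W$, put $d_{ig}=u_{ig}-\mathbf 1_{\{g=F_i^*\}}u_0$. By (4.2),
$$\sum_g\|d_{ig}\|^2=2r_i,\qquad d_{ig}\cdot u_0=x_i(g)-\mathbf 1_{\{g=F_i^*\}}.$$
Expanding the quadratic form, the gain of the solution in this part is
$$\sum_{i,g}x_i(g)\big(w_i(g)-w_i(F_i^*)\big)+\frac12\sum_{i,g,j,h}W_{ij}(g,h)\,d_{ig}\cdot d_{jh}\ \le\ \sum_ir_i\big(Z_i+C_0\sqrt N\big).$$

The total loss is at most $1$. Writing each term as an integral over the level sets $S_\tau=\{i:r_i>\tau\}$, we get
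$$\int_0^1\Gamma(S_\tau)\,d\tau\le1,\tag{6.2}$$
where, for a set $S\subset V$ of size $s$,
$$\Gamma(S)=ps(n-s)+\kappa s-2\kappa|S\cap B|-C_0\sqrt N\,s-\sum_{i\in S}Z_i.$$

We claim that $\Gamma(S)\ge s\sqrt N-Y$ for every $S$. If $s\le\eta N$, then $n-s\ge(1-5\eta)N$ and $\sum_{i\in S}Z_i\le st_0+Y$. Therefore
$$\Gamma(S)\ge s\big(\eta pN-\kappa-C_0\sqrt N\big)-Y.$$
This proves the claim in that case, because $pN=\sqrt{\lambda N}$ and $\lambda$ is large.

Suppose that $s>\eta N$. The vector $(w_i(g))$ is $W$ applied to the indicator of the starred frames, so its squared norm is at most $C_0^2N^2$. Since $Z_i^2\le2\sum_gw_i(g)^2$, the Cauchy–Schwarz inequality gives
$$\sum_iZ_i\le\sqrt2\,C_0N^{3/2}\le 2C_0\sqrt N\,s/\eta.$$
Also $|B|\le s/4$. Hence
$$\Gamma(S)\ge s\big(\kappa/2-C_0\sqrt N-2C_0\sqrt N/\eta\big)\ge s\sqrt N,$$
and the claim follows.

By (6.2), $\sqrt N\sum_ir_i\le Y+1$. A wrong output requires $r_i\ge1/2$, so $D\le2(Y+1)/\sqrt N$. If $D\ge1$, then $2/\sqrt N\le D/2$, which gives the lemma. If $D=0$ there is nothing to prove. ∎

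### 6.2. The fluctuation of the votes.

A union bound over a whole list would destroy the exponent. We avoid it by using the fact that each image casts at most one vote.

**Lemma 6.2.** *For all $t\ge0$, the conditional probability that $Z_i>t$ is at most $161\,e^{-t^2/(2N)}$.*

*Proof.* Put $y=t^2/N$. We may assume that $y\ge2$ and $t\le2N$, since otherwise the bound is trivial. Each $w_i(g)$ is a centered sum of independent Bernoulli variables with total mean $m_g=\sum_j\bar A_{ij}(g,F_j^*)$. The columns of $A_{ij}$ contain at most one $1$, so $\sum_gm_g\le N$.

At most $32$ frames have $m_g>N/32$. For each of them, Hoeffding's inequality for variables in $[-1,1]$ gives
$$\mathbb P\big(w_i(g)-w_i(F_i^*)>t\big)\le e^{-y/2}.$$

Call the other frames light. For a light frame, the same event requires $w_i(F_i^*)<-t/2$ or $w_i(g)>t/2$. The first has probability at most $e^{-y/2}$, by Hoeffding's inequality for variables in $[0,1]$.

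For the second, take $\alpha=2t/N\le4$. Since $e^x-1-x\le4x^2$ for $|x|\le4$, we have $\mathbb E\cosh(\alpha w_i(g))\le e^{4\alpha^2m_g}$. Markov's inequality and the convexity of the exponential give
$$\sum_{g\text{ light}}\mathbb P\big(w_i(g)>t/2\big)\le\sum_{g\text{ light}}\frac{e^{4\alpha^2m_g}-1}{\cosh y-1}\le\frac{32\,e^{y/2}}{e^y/4}=128\,e^{-y/2}.$$
Adding the three bounds proves the lemma. ∎

### 6.3. Proof of Theorem 2.1.

Integrating Lemma 6.2 gives $\mathbb E(Z_i-t_0)_+\le161(N/t_0)e^{-t_0^2/(2N)}$. We have excluded three events, one in Lemma 3.2 and one in each use of Lemma 4.2. By Lemma 6.1,
$$\frac{\mathbb ED}{N}\le\frac{644}{(1-6\eta)\sqrt\lambda}\,e^{-(1-6\eta)^2\lambda/2}+3N^{-6},\tag{6.3}$$
where we count $D$ as $N$ on the excluded events.

It remains to orient the auxiliary images in $\{a\}\cup T_1\cup T_2\cup T_3$. Run the procedure twice with disjoint auxiliary sets, obtaining $\hat F^{(1)}$ and $\hat F^{(2)}$ with $D_1$ and $D_2$ errors. At least $N/2$ images are oriented in both runs. Choose $Q\in O(3)$ so that $Q\hat F_i^{(2)}=\hat F_i^{(1)}$ for as many of these images as possible. There are at most $2N$ matrices to try. Output $\hat F_i^{(1)}$ where it is defined, and $Q\hat F_i^{(2)}$ elsewhere.

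Suppose that $D_1+D_2\le N/10$. The matrix relating the two coordinate systems then matches at least $2N/5$ images. Any other matrix matches at most one image that is correct in both runs, because two distinct planes span $\mathbb R^3$. It therefore matches at most $N/10+1$ images in all. Thus the right matrix is chosen, and $\operatorname{err}\le(D_1+D_2)/N$.

It follows that $\operatorname{err}\le10(D_1+D_2)/N$ in every case. Since $(1-6\eta)^2\ge1-\varepsilon$ and $\lambda$ is large, (6.3) implies (2.2). All lists and programs have polynomial size, and no step uses the value of $p$. ∎

## 7. Pseudo-symmetry and the threshold.

We now prove Theorem 2.2. Let $Q$ be the rotation by $\pi$ about a fixed axis. A detector applied to a molecule that is nearly invariant under $Q$ may confuse $F_j$ with $QF_j$. Accordingly, let the frames be independent and uniform, and set
$$z_{ij}=\begin{cases}\ell(F_i,F_j)&\text{with probability }(1+p)/2,\\ \ell(F_i,QF_j)&\text{with probability }(1-p)/2.\end{cases}\tag{7.1}$$
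The two lines can coincide only if the axis is perpendicular to $v_j$. Hence (A1)–(A3) hold.

We may generate $F_i$ from a uniform frame $F_i^0$ and an independent uniform sign $\sigma_i$, taking $F_i=F_i^0$ if $\sigma_i=1$ and $F_i=QF_i^0$ otherwise. Reveal all the $F_i^0$ to the estimator. As $Q^2=I$, the data are then equivalent to the signs $\sigma_i\sigma_j\zeta_{ij}$, where the $\zeta_{ij}$ are independent signs with mean $p$.

Given $\hat F$, estimate $\sigma_i\sigma_j$ by $1$ if $\ell(\hat F_i,\hat F_j)=\ell(F_i^0,F_j^0)$, and by $-1$ otherwise. This is right whenever both images are oriented correctly, so it is wrong on at most a fraction $2\operatorname{err}(\hat F)$ of the pairs. On the other hand, even if every sign except $\sigma_i$ is revealed, the best estimate of $\sigma_i\sigma_j$ is given by a majority vote. Therefore
$$\mathbb E\operatorname{err}(\hat F)\ge\frac12\,\mathbb P\Big(\sum_{j=2}^N\zeta_{1j}<0\Big).\tag{7.2}$$
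Part (a) follows from the central limit theorem. Part (b) follows from the moderate deviation estimate for the binomial distribution, by which the probability in (7.2) is $e^{-(1+o(1))\lambda/2}$.

For (c), an estimate with no errors determines $\sigma$ up to a global sign. The probability of doing so is largest for maximum likelihood. Maximum likelihood fails if $\sum_j\zeta_{ij}<0$ for some $i$, because changing $\sigma_i$ then increases the likelihood.

Fix a set $U$ of $\lceil N^{1-\delta/4}\rceil$ images. By Hoeffding's inequality, with probability tending to one, $\sum_{j\in U\setminus\{i\}}\zeta_{ij}\le\sqrt N$ for all $i\in U$. The sums $\sum_{j\notin U}\zeta_{ij}$, $i\in U$, are independent. By moderate deviations and monotonicity in $p$, each is smaller than $-\sqrt N$ with probability at least $N^{-1+\delta/2+o(1)}$. With probability tending to one, this happens for some $i\in U$, and maximum likelihood fails. ∎

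## 8. Inexact common lines.

The lists of Section 3 rely on correct detections being exact. We next show that the program (4.2), used with a fixed grid, also tolerates angular errors.

For $z=\pm(c,c')$ put $K(z)=cc'^T$, and let $d(z,z')=\|K(z)-K(z')\|_F$. Suppose that each pair supplies a random score $s_{ij}:\mathcal T\to[0,1]$, which is a trigonometric polynomial of degree at most $L$ in each of the angles $\alpha,\beta$ of $c,c'$. Let $f_{ij}$ be its conditional mean given the states.

**Theorem 8.1.** *Fix $L\ge1$. Suppose that the frames are independent and uniform and that the scores are independent given the states. Suppose also that, for some $p\in(0,1]$ and $b\ge0$,*
$$f_{ij}(\ell_{ij})-f_{ij}(z)\ge p\,d(z,\ell_{ij})^2-b\qquad\text{for all }i<j,\ z\in\mathcal T.\tag{8.1}$$
*Then a polynomial time algorithm returns frames such that, with probability tending to one,*
$$\min_{O\in O(3)}\frac1N\sum_i\|\hat F_i-OF_i\|_F^2\le\frac{C_L\log N}{p\sqrt N}+\frac{Cb}{p}.\tag{8.2}$$
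*Here $C$ is absolute and $C_L$ depends only on $L$.*

For example, suppose that each detection lies within distance $\delta$ of the true line with probability at least $p_0$, and otherwise has an arbitrary density bounded by $M$. Take $s_{ij}(z)=(1-d(z,z_{ij})^2/4)^L$, whose integral is $O(1/L)$. When $d(z_{ij},\ell_{ij})\le\delta$, we have $s_{ij}(\ell_{ij})-s_{ij}(z)\ge d(z,\ell_{ij})^2/8-L\delta^2/2$. Thus (8.1) holds with $p=p_0/8$ and $b=O(L\delta^2+M/L)$.

*Proof.* Use as every list an $N^{-3}$-net of the frames. For frames $g,h$ whose viewing directions $v,v'$ make an angle $\theta$, define
$$\chi(g,h)=\frac1{(L-1)!}\int_0^{N^4}\tau^{L-1}\sin^{2L}\theta\;e^{-\tau\sin^2\theta}\,d\tau\in[0,1].$$
Solve (4.2)–(4.3) over all pairs, with $A_{ij}(g,h)=\chi(g,h)s_{ij}(\ell(g,h))$. For parallel viewing directions $\chi=0$, and we give $\ell(g,h)$ an arbitrary value.

*The noise.* Define the mass of a kernel to be the infimum of the total variations of complex measures that represent it as a mixture of products $\phi(g)\psi(h)$ with $|\phi|,|\psi|\le1$. Mass is subadditive and submultiplicative. The scores contain only frequencies $(k,l)$ with $|k|,|l|\le L$ and $k+l$ even. We claim that for these frequencies $\chi e^{\mathrm i(k\alpha+l\beta)}$ has mass at most $C_L\log N$, where $\alpha,\beta$ are the angles of $\ell(g,h)$.

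Let $\Delta=v'v'^T-vv^T$, so that $\|\Delta\|_F^2=2\sin^2\theta$. Orient the common line along $v\times v'$, and denote the columns of the frames by $g_1,g_2,h_1,h_2$. Then
$$\sin\theta\,e^{\mathrm i\alpha}=\mathrm i\,(g_1+\mathrm ig_2)^T\Delta v',\qquad \sin\theta\,e^{\mathrm i\beta}=\mathrm i\,v^T\Delta(h_1+\mathrm ih_2).$$
The kernel $\sin^{2L}\theta\,e^{\mathrm i(k\alpha+l\beta)}$ is a product of $2L$ such factors or their conjugates. It is therefore a sum of boundedly many monomials of degree $2L$ in $\Delta$, with coefficients of bounded mass.

A function of $\Delta$ that is the Fourier transform of a measure has mass at most the total variation of that measure, because $e^{\mathrm i\langle\omega,\Delta\rangle}$ is a product. The Gaussian $e^{-\tau\|\Delta\|_F^2/2}$ thus has mass at most $1$, and its product with one of the monomials has mass at most $C_L$. That product also equals $\tau^{-L}$ times a fixed Schwartz function of $\sqrt\tau\,\Delta$, so its mass is at most $C_L\tau^{-L}$. Integrating $\tau^{L-1}\min(1,\tau^{-L})$ proves the claim.

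Let $W^{kl}$ be the upper triangular matrix of the centered $(k,l)$ Fourier coefficients of the scores. Its entries are conditionally independent and bounded, so $\|W^{kl}\|\le C\sqrt N$ with probability tending to one [19, Section 4.4]. For a product kernel,
$$\sum_{g,h}X_{ij}(g,h)\phi(g)\psi(h)=\Big(\sum_g\phi(g)u_{ig}\Big)\cdot\Big(\sum_h\psi(h)u_{jh}\Big),$$
and both vectors have norm at most $1$. The sum of these quantities against $W^{kl}_{ij}$ is at most $N\|W^{kl}\|$ in absolute value. Hence $\Phi$ differs from its conditional mean by at most $C_LN^{3/2}\log N$, uniformly over (4.2).

*The corrected lines.* Round the true frames to the net. With probability tending to one, all but $N$ pairs have $\sin\theta\ge1/N$. For these pairs, rounding and the factor $\chi$ lower the mean score by at most $C_L/N$. Compare the solution with the rounded frames. Since $\chi f_{ij}\le f_{ij}$, condition (8.1) gives
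$$p\sum_{i<j}\sum_{g,h}X_{ij}(g,h)\,d(\ell(g,h),\ell_{ij})^2\le C_LN^{3/2}\log N+bN^2.$$

Let $S$ be the clean common-lines matrix of [5], with blocks $K(\ell_{ij})$ and zero diagonal blocks. Let $\tilde S$ be the symmetric matrix whose blocks above the diagonal are $\sum_{g,h}X_{ij}(g,h)K(\ell(g,h))$, again with zero diagonal blocks. By Jensen's inequality,
$$\|\tilde S-S\|_F^2\le\rho N^2,\qquad \rho=\frac{C_L\log N}{p\sqrt N}+\frac{2b}p.\tag{8.3}$$
We may assume that $\rho\le1/100$, since otherwise (8.2) is trivial.

*The frames.* We apply the eigenvector method to $\tilde S$. Let $\mathbf F$ be the $2N\times3$ matrix with blocks $F_i^T$. The $i$th block of $S\mathbf F$ is $\sum_jc^*_{ij}(c^*_{ij})^TF_i^T$, and given $F_i$ these directions are independent and uniform. Consequently
$$\|S\mathbf F-\tfrac N2\mathbf F\|_F=O_P(N),\qquad \mathbf F^T\mathbf F=\tfrac{2N}3I+O_P(\sqrt N).$$
In particular, $S$ has three eigenvalues equal to $N/2+O_P(\sqrt N)$.

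The nonzero eigenvalues of the limiting operator are $(-1)^{l+1}/(l(l+1))$, with multiplicities $2l+1$, $l\ge1$ [6]. The law of large numbers for U-statistics then gives
$$N^{-4}\operatorname{tr}S^4\to\sum_{l\ge1}\frac{2l+1}{l^4(l+1)^4}<\frac3{16}+\frac1{200}.$$
With probability tending to one, all other eigenvalues of $S$ are therefore at most $0.3N$. By (8.3), the fourth largest eigenvalue of $\tilde S$ is at most $0.4N$.

Let the columns of $U$ be three orthonormal top eigenvectors of $\tilde S$. Then
$$0.1N\,\|(I-UU^T)\mathbf F\|_F\le\|(\tilde S-\tfrac N2I)\mathbf F\|_F\le CN^{3/2}\sqrt\rho.$$
It follows that $(U^T\mathbf F)^T(U^T\mathbf F)=\frac{2N}3I+O(\rho N)$. The polar decomposition of $U^T\mathbf F$ now gives $O\in O(3)$ with $\|\sqrt{2N/3}\,U-\mathbf FO^T\|_F^2\le C\rho N$. Let $\hat F_i$ be a frame nearest to the transpose of the $i$th block of $\sqrt{2N/3}\,U$. This at most doubles the distance to $OF_i$, and (8.2) follows. ∎

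## 9. Summary and discussion.

We have shown that the $1/\sqrt N$ law for common lines does not require the false detections to cancel. Under (A1)–(A3), with unknown viewing distributions and unknown pair-dependent errors, semidefinite programming attains the minimax error exponent $Np^2/2$ as $p\to0$, and the minimax exact recovery threshold $\sqrt{2\log N/N}$. In this sense no admissible pattern of errors is harder than an approximate two-fold symmetry. The lower bound concerns the worst case, and particular error laws may be easier.

Three limitations remain. First, the polynomials in our running times have very high degree, so the algorithms are not practical as they stand. Second, for inexact lines we lose a logarithm and do not determine the dependence on the bandwidth. Third, we keep from [5] the conditional independence of the detections. The hidden states allow correlations between pairs that share an image, but the margin condition must hold given those states. Our theorems therefore do not assert that individual raw images can be oriented at arbitrarily low signal-to-noise ratio.
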